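\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,amsfonts,dsfont}

\newcommand{\matr}[1]{{\boldsymbol{#1}}}
\renewcommand{\vec}[1]{{\boldsymbol{#1}}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eye}{\mathds{1}}

\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Localized Error Bounds for Approximate Phase-Locked States in Oscillator Networks and Power Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Phase locking in oscillator networks and lossless power grids can be certified from an approximate flow, provided that its error is bounded on every edge. The recent edge-wise bounds of Ba\v{c}i\'c \emph{et al.} charge each edge with the residual of the entire network. With $c$ independent cycles, their radii exceed the true error by a factor of at least $\sqrt c/2$ in the weighted Euclidean norm. We derive smaller regions of trust for zero-winding states with phase differences limited to $\gamma<\pi/2$. For every topology and all positive couplings, the factor drops to $C_\gamma c^{\beta/2}$, where $\beta<1$ depends only on $\gamma$ and tends to zero with $\gamma$. The bounds use weights that are obtained once per network from a semidefinite program, and they strengthen the resulting conditions for phase locking. Hierarchical networks show that, for bounds based on the same data, the exponent must be positive for every $\gamma>0$ and must approach one as $\gamma\to\pi/2$.
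\end{abstract}

\maketitle

\section{Introduction}

Many networks of coupled oscillators perform their function only if all units settle to a common frequency~\cite{arenas,survey}. Electric power grids must in addition keep the phase difference across every line below an operational limit~\cite{witthaut}. These limits are routinely checked with approximate flows, above all the linear (DC) approximation. Such a check becomes a proof only when the approximation error is controlled on each individual line.

Conditions for phase locking in terms of the DC solution were studied in Refs.~\cite{dcb,cutset}, and a convergent iteration for the nonlinear flows was given in Ref.~\cite{torus}. A convex formulation leads to error bounds in an energy norm~\cite{hartmann} and to a solvability test~\cite{neupane}. Ba\v{c}i\'c \emph{et al.}~\cite{bacic} sharpened this approach to an edge-wise region of trust around any feasible approximation, which was later extended to uncertain couplings~\cite{uncertain}. These intervals stem from a single global inequality, so each edge must allow for the possibility that the whole error is concentrated on it. On a network with $c$ independent cycles, the vector of radii is therefore at least $\sqrt c/2$ times as long as the vector of errors, however good the approximation is.

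Here, we lower the exponent of this loss on all networks. For zero winding and any phase limit $\gamma<\pi/2$, we obtain intervals whose loss is at most $C_\gamma c^{\beta/2}$, with $\beta<1$ and $\beta=O(1/\ln(1/\gamma))$ as $\gamma\to0$. Neither $\beta$ nor $C_\gamma$ depends on the topology or the couplings. The intervals lie inside those of Ref.~\cite{bacic} whenever the approximation respects the phase limit. An exponent below one is also obtained for the very minimizer considered in Ref.~\cite{bacic}, provided that the approximation saturates no line. We further show that a power of $c$ cannot be avoided without using more data.

The underlying question is how strongly a flow can be focused on a typical edge by changing all resistances within a fixed ratio. In Euclidean space this is the subject of Meyers' estimate~\cite{meyers}. Its version for graphs assumes volume doubling and a Poincar\'e inequality~\cite{badr}, while the locality bounds of Ref.~\cite{rebeschini} rely on a spectral gap. On arbitrary graphs, Schild, Rao and Srivastava proved that electrical flows are localized on average~\cite{srs}, and their bound was sharpened with heat-kernel entropy~\cite{gns}. Those results concern one fixed set of resistances. We need a statement in which \emph{each edge chooses its own} worst perturbation. To prove it, we combine the entropy method for harmonic functions~\cite{bdky} with the forward--backward martingale decomposition~\cite{lyons,npss}.

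\section{Background and Notation}

We study a connected simple graph with node set $\VV$, edge set $\EE$ and couplings $K_e>0$. It has $N$ nodes, $m$ edges and $c=m-N+1\ge1$ independent cycles. Phase-locked states of the Kuramoto model and steady states of a lossless grid solve
\begin{align}
\vec p=\matr E\vec f,\qquad \vec f=\matr K\sin(\matr E^\top\vec\theta).
\label{eq:model}
\end{align}
Here $\matr E$ is the node-edge incidence matrix, $\matr K=\operatorname{diag}(K_e)$, and the injections $p_n$ sum to zero. Fix $0<\gamma<\pi/2$. A solution is \emph{phase-cohesive with zero winding} if it has a representative $\vec\theta\in\RR^N$ with $|(\matr E^\top\vec\theta)_e|\le\gamma$ on all edges. A flow $\vec f^\circ$ is \emph{feasible} if $\matr E\vec f^\circ=\vec p$. The main example is $\vec f^{\rm DC}=\matr K\matr E^\top\matr L^+\vec p$, where $\matr L=\matr E\matr K\matr E^\top$.

Flows are measured in the norm $\|\vec\xi\|_K^2=\sum_e\xi_e^2/K_e$, and $\|\cdot\|$ is the Euclidean norm. The projector onto the cycle space is $\matr\Pi=\eye-\matr K\matr E^\top\matr L^+\matr E$. We mostly use the symmetric projectors
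\begin{align}
\matr P=\matr K^{-1/2}\matr\Pi\matr K^{1/2},\qquad \matr Q=\eye-\matr P,
\end{align}
whose ranges are $\matr K^{-1/2}\ker\matr E$ and $\operatorname{range}(\matr K^{1/2}\matr E^\top)$. The $e$-th column of $\matr P$ is $\vec P_e$. Edges are denoted by $e$ and $l$, and $C$ stands for absolute constants that may change from line to line.

\section{Convex formulation and slope bounds}

Let $G:\RR\to\RR$ be an increasing bijection that equals $\arcsin$ on $[-\sin\gamma,\sin\gamma]$, and put $g_e(\vec f)=G(f_e/K_e)$. Following Refs.~\cite{hartmann,bacic}, let $\vec f^*$ be the unique feasible minimizer of
\begin{align}
\mathcal F(\vec f)=\sum_e\int_0^{f_e}G(t/K_e)\,dt .
\end{align}
It is characterized by $\vec g(\vec f^*)=\matr E^\top\vec\theta$ for some $\vec\theta$. Hence a phase-cohesive solution with zero winding exists if and only if
\begin{align}
|f_e^*|\le K_e\sin\gamma\qquad\text{for all }e,
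\label{eq:box}
\end{align}
and $\vec f^*$ is then its flow, whatever the choice of $G$. We use the \emph{periodic} continuation of Ref.~\cite{bacic} and the \emph{linear} one (cf.\ Ref.~\cite{torus}), given respectively by
\begin{align}
G^{-1}(\alpha)=\int_0^\alpha|\cos t|\,dt,\qquad
G^{-1}(\alpha)=\int_0^\alpha\cos(\min\{|t|,\gamma\})\,dt .
\end{align}

For a feasible $\vec f^\circ$ with error $\vec\xi=\vec f^\circ-\vec f^*$, Theorem~2 of Ref.~\cite{bacic} states that
\begin{align}
|\xi_e-\kappa_e|\le\chi_e,\qquad
\vec\kappa=\tfrac12\matr\Pi\matr K\vec g(\vec f^\circ),\qquad
\chi_e=\sqrt{K_e\Pi_{ee}}\,\|\vec\kappa\|_K .
\label{eq:old}
\end{align}
We call $\vec\kappa$ the residual. Since $\operatorname{tr}\matr\Pi=c$, we always have $\|\vec\chi\|_K=\sqrt c\,\|\vec\kappa\|_K$. Equation~\eqref{eq:old} uses only that $G$ has slope at least one. A bound in the other direction is also available without knowing $\vec f^*$.

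\begin{lem}[Slope bounds]
\label{lem:slope}
For every feasible $\vec f^\circ$ and every edge,
\begin{align}
\xi_e=\sigma_eK_e\,[g_e(\vec f^\circ)-g_e(\vec f^*)]\qquad\text{with } s\le\sigma_e\le1 .
\label{eq:slope}
\end{align}
For the linear continuation one may take $s=\cos\gamma$. For the periodic continuation, if $|f_e^\circ|<K_e$ on all edges, one may take $s=\frac14\min_e\sqrt{1-(f_e^\circ/K_e)^2}$.
\end{lem}

\begin{proof}
The factor $\sigma_e$ is the mean of $(G^{-1})'$ over an interval with endpoint $\alpha=g_e(\vec f^\circ)$. This settles the linear case. In the periodic case, concavity shows that $|\cos|$ has mean at least $\frac12\cos\alpha$ on the part of the interval before the first zero. If a zero is reached, this part has length at least $\cos\alpha$. If the remainder is no longer than this part, then $\sigma_e\ge\frac14\cos\alpha$. Otherwise the remainder has length $r>\cos\alpha$, and its mean is $r^{-1}\int_0^r|\sin t|\,dt\ge\min\{r,1\}/\pi\ge\frac14\cos\alpha$.
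\end{proof}

\section{Localized a posteriori error bounds}

From now on, Eq.~\eqref{eq:slope} is assumed with some $0<s<1$, and we set
\begin{align}
a=\frac{(1-s)^2}{1+s^2}\in(0,1).
\end{align}
We first turn the slope bounds into one quadratic inequality per edge.

\begin{lem}[Edge-wise error inequalities]
\label{lem:ineq}
Let $\vec x=\matr K^{-1/2}[\vec\xi-(1+s)\vec\kappa]$. Then $\|\vec x\|\le(1-s)\|\vec\kappa\|_K$, and $\vec x=\matr P\vec z$ for a vector $\vec z$ with
\begin{align}
z_l^2\le a\,x_l^2+\frac{2(1-s)^2}{s}\,\frac{\kappa_l^2}{K_l}\qquad\text{for all }l\in\EE .
\label{eq:local}
\end{align}
\end{lem}

\begin{proof}
Write $\tilde{\vec\xi}=\matr K^{-1/2}\vec\xi$, $\tilde{\vec\kappa}=\matr K^{-1/2}\vec\kappa$ and $\delta=(1-s)/(1+s)$. Both vectors lie in the range of $\matr P$. By Eq.~\eqref{eq:slope}, $(1-\delta)/\sigma_l=1+D_l$ with $|D_l|\le\delta$. Put $\matr D=\operatorname{diag}(D_l)$. Since $\matr P\matr K^{1/2}\vec g(\vec f^*)=\vec0$, projecting Eq.~\eqref{eq:slope} gives
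\begin{align}
\tilde{\vec\xi}+\matr P\matr D\tilde{\vec\xi}=2(1-\delta)\tilde{\vec\kappa}.
\end{align}
Thus $\|\tilde{\vec\xi}-2(1-\delta)\tilde{\vec\kappa}\|\le\delta\|\tilde{\vec\xi}\|$, and completing the square yields the first claim. Because $1+s=2/(1+\delta)$, we also have $\vec x=\matr P\vec z$ with $\vec z=-\matr D\tilde{\vec\xi}-\delta^2(1+s)\tilde{\vec\kappa}$, and $|z_l|\le\delta|x_l|+2\delta|\tilde\kappa_l|$. The Cauchy--Schwarz inequality gives $z_l^2\le\frac{2\delta^2}{1+\delta^2}x_l^2+\frac{8\delta^2}{1-\delta^2}\tilde\kappa_l^2$, which is Eq.~\eqref{eq:local}.
\end{proof}

In particular, the residual and the error have comparable size:
\begin{align}
2s\|\vec\kappa\|_K\le\|\vec\xi\|_K\le2\|\vec\kappa\|_K .
\label{eq:equiv}
\end{align}

We now add the inequalities~\eqref{eq:local} with multipliers adapted to the edge of interest, as in the S-procedure of robust control~\cite{boyd}. Weights $w_{el}\ge0$ are called \emph{admissible at level $a$} if the matrices $\matr W_e=\operatorname{diag}(w_{el})_{l\in\EE}$ satisfy
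\begin{align}
\matr W_e-a\,\matr P\matr W_e\matr P\succeq\vec P_e\vec P_e^\top\qquad\text{for all }e\in\EE .
\label{eq:lmi}
\end{align}
Their \emph{overlap} $B(w)=\max_l\sum_ew_{el}$ measures how often the residual of a single edge is counted. Minimizing $B(w)$ subject to Eq.~\eqref{eq:lmi} is a semidefinite program of polynomial size. It involves neither $\vec p$ nor $\vec f^\circ$.

\begin{thm}[Localized edge-wise error bounds]
\label{thm:main}
There is an absolute constant $C_0\ge2$ such that the following holds for every network and every $0<s<1$, with
\begin{align}
\beta(s)=\min\Big\{1-\frac{s}{C_0},\ \frac{C_0}{\ln[1/(1-s)]}\Big\}
\end{align}
and constants $C_s,C_s'$ that depend only on $s$.
\begin{enumerate}
\item There are weights, admissible at level $a$, with $B(w)\le C_s\,c^{\beta(s)}$.
\item For all weights admissible at level $a$, all balanced injections and every feasible $\vec f^\circ$ satisfying Eq.~\eqref{eq:slope},
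\begin{align}
|\xi_e-(1+s)\kappa_e|\le\rho_e:=(1-s)\min\Bigg\{\chi_e,\ \sqrt{\frac{2K_e}{s}\sum_lw_{el}\frac{\kappa_l^2}{K_l}}\Bigg\}.
\label{eq:new}
\end{align}
On every edge, this interval is contained in the interval~\eqref{eq:old}.
\item With the weights of part 1,
\begin{align}
\|\vec\rho\|_K\le C_s'\,c^{\beta(s)/2}\,\|\vec\xi\|_K,
\qquad\text{whereas}\qquad
\|\vec\chi\|_K\ge\tfrac12\,c^{1/2}\,\|\vec\xi\|_K .
\end{align}
\end{enumerate}
\end{thm}

\begin{proof}
Part 1 is proved in Sec.~\ref{sec:loc}. For part 2, Lemma~\ref{lem:ineq} gives $|x_e|=|\vec P_e^\top\vec x|\le(1-s)\sqrt{\Pi_{ee}}\|\vec\kappa\|_K$, which is the first term of the minimum. Evaluating Eq.~\eqref{eq:lmi} on $\vec z$ gives $x_e^2\le\sum_lw_{el}(z_l^2-ax_l^2)$, and Eq.~\eqref{eq:local} yields the second term. As $\vec\kappa$ is a cycle flow, $|\kappa_e|\le\chi_e$. Hence $s|\kappa_e|+\rho_e\le\chi_e$, which proves the inclusion. Finally, $\|\vec\rho\|_K^2\le2s^{-1}(1-s)^2B(w)\|\vec\kappa\|_K^2$, so part 3 follows from Eq.~\eqref{eq:equiv}.
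\end{proof}

The radius $\chi_e$ weights the residual of every edge $l$ by the same number $\Pi_{ee}$, which corresponds to overlap $c$. The substance of Theorem~\ref{thm:main} is that a much smaller overlap is possible without any geometric assumption.

\section{Localization on arbitrary networks}
\label{sec:loc}

The weights will be obtained by duality, which requires vector-valued flows. A \emph{field} $\vec z$ assigns a vector $z_l\in\RR^d$ of length $|z_l|$ to each edge, with $d$ arbitrary. Matrices act on the edge index. Given $\epsilon>0$ and numbers $b_l\ge0$, we call $\vec z$ \emph{$(\epsilon,\vec b)$-controlled} if
\begin{align}
|z_l|\le\epsilon|y_l|+b_l\quad\text{for all }l,\qquad\text{where }\vec y=\matr Q\vec z .
\label{eq:controlled}
\end{align}
For $\epsilon\le1/2$, this implies $\|\vec y\|\le2\|\vec b\|$. One such field may put much of its norm on a single edge. We show that this cannot happen on many edges, even if a different field is used for each of them.

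\begin{lem}[Bounded coupling ratio]
\label{lem:walk}
There is an absolute constant $0<\epsilon_0\le1/12$ with the following property. Let $\epsilon\le\epsilon_0$ and $\max_lK_l/\min_lK_l\le\Omega$. If $\vec z^1,\dots,\vec z^m$ are $(\epsilon,\vec b)$-controlled and $\vec y^i=\matr Q\vec z^i$, then
\begin{align}
\sum_l\max_i|y_l^i|^2\le C\epsilon^{-2}(m\Omega)^{C/\ln(1/\epsilon)}\|\vec b\|^2 .
\end{align}
\end{lem}

The idea is to follow the potentials of all $m$ fields along one random walk. At short times their diffusion rate is the sum to be estimated. At long times it is set by the energy of a single field. In between, the rate can only fall substantially when the entropy of the walk grows, and this entropy never exceeds $\ln N$.

\begin{proof}
\emph{Step 1: The walk.} Rescale the couplings to $1\le K_l\le\Omega$. The case $\vec b=\vec0$ is trivial. Normalizing $\|\vec b\|=1/2$ and then adding $1/(2\sqrt m)$ to each entry, we may assume that $\|\vec b\|\le1$ and $b_l^2\ge1/(4m)$. Thus $\|\vec y^i\|\le2$. Write $\vec y^i=\matr K^{1/2}\matr E^\top\vec u^i$ and $\vec F^i=\matr K^{-1/2}\vec z^i$, so that $\matr L\vec u^i=\matr E\matr K\vec F^i$. Set
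\begin{align}
q=\epsilon^{-1/8}\ge2,\qquad J=\lceil\epsilon^{-1/4}\rceil,\qquad\Theta=m^{2/q}\epsilon^{-2}.
\end{align}
We regard $U=(u^i)_i$ and $F=(F^i)_i$ as taking values in $\ell_q^m(\RR^d)$, with norm $\|U\|_q=(\sum_i|u^i|^q)^{1/q}$. Define
\begin{align}
\nu_l=\|(y_l^i)_i\|_q^2+\Theta b_l^2,\qquad Z=2\sum_l\nu_l,\qquad\mu(n)=\frac1Z\sum_{l\ni n}\nu_l .
\end{align}
It suffices to bound $Z$. Since $\Theta/(4m)\le\nu_l\le5\Theta$, we have $\mu(n)\ge1/(40m^2)$.

Let $X_t$ be the continuous-time walk that leaves node $n$ along an incident edge $l$ at rate $K_l/\mu(n)$. It is reversible with stationary distribution $\mu$. We write $\Ex_n$ for the walk started at $n$ and $\Ex$ for the stationary walk. A jump from $n$ along $l$ changes $U$ by $-E_{nl}(\matr E^\top U)_l$. Let $\Sigma_t$ and $V_t$ be the sums of $-E_{nl}F_l$ and of $\Theta b_l^2/K_l$, respectively, over all jumps up to time $t$. Because $\matr LU=\matr E\matr KF$, the processes $U(X_t)$ and $\Sigma_t$ have the same drift $A_t=-\int_0^t(\matr LU)(X_r)/\mu(X_r)\,dr$. Hence
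\begin{align}
M_t=U(X_t)-U(X_0)-A_t,\qquad\tilde M_t=\Sigma_t-A_t
\end{align}
are martingales. We shall track
\begin{align}
v_t(n)=\Ex_n\big[\|M_t\|_q^2+V_t\big],\qquad\phi(t)=\sum_n\mu(n)\ln\frac{v_t(n)}{t}.
\end{align}
For $t>0$, the function $v_t(n)$ is positive and nondecreasing in $t$.

Let $[M^i]_t$ be the sum of the squared jumps of the $i$-th component. We use the vector-valued square function inequality
\begin{align}
(Cq^4)^{-1}\,\Ex_n\|M_t\|_q^2\le\Ex_n\big\|([M^i]_t^{1/2})_i\big\|_q^2\le Cq^4\,\Ex_n\|M_t\|_q^2,
\label{eq:bdg}
\end{align}
which holds equally for $\tilde M$. To see the dependence on $q$, recall Burkholder's theorem that changing the signs of the differences of a Hilbert-valued martingale increases its $L^q$ norm by a factor of at most $q-1$. By Fubini's theorem the same is true in $\ell_q^m(\RR^d)$. The corresponding factor in $L^2$ is then $O(q)$~\cite[Sec.~4.2]{hvw}. Averaging over the signs with Khintchine's inequality costs a further $O(\sqrt q)$. This gives Eq.~\eqref{eq:bdg} for any partition of $[0,t]$, and refinement with dominated convergence gives the stated form.

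\emph{Step 2: Short and long times.} The total jump rate is at most $1/t_0:=40m^3\Omega$. For $t\le t_0$, the first jump from $n$ thus occurs before $t$ and along a given $l\ni n$ with probability at least $tK_l/(2\mu(n))$. Each jump of $M$ is bounded by $2\sup_{r\le t}\|M_r\|_q$, so Doob's inequality yields $v_t(n)\ge tZ/32$.

For the stationary walk, $[M^i]_t$ has mean $2t\|\vec y^i\|^2\le8t$ and jumps of size at most $4$. It is the sum of a martingale of variance at most $32t$ and the time integral of a function of $X_r$ bounded by $160m^2$. The spectral gap is at least $1/m$, because $\vec\psi^\top\matr L\vec\psi\ge(\max\psi-\min\psi)^2/m$ for every node function $\psi$. Hence $\operatorname{Var}[M^i]_t\le Cm^5t$. For $t\ge t_1:=m^7$ it follows that $\Ex\max_i[M^i]_t\le8t+Cm^{7/2}\sqrt t\le Ct$. Equation~\eqref{eq:bdg} then gives $\Ex\,v_t(X_0)\le Cq^4m^{2/q}t+2\Theta t\le C\Theta t$. With Jensen's inequality we conclude that
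\begin{align}
\phi(t)\ge\ln(Z/32)\quad(t\le t_0),\qquad\phi(t)\le\ln(C\Theta)\quad(t\ge t_1).
\label{eq:ends}
\end{align}

\emph{Step 3: The drift is small.} By Eq.~\eqref{eq:controlled}, $[\tilde M^i]_t^{1/2}\le\epsilon([M^i]_t^{1/2}+m^{-1/q}V_t^{1/2})$. Applying Eq.~\eqref{eq:bdg} twice gives
\begin{align}
\Ex_n\|\tilde M_t\|_q^2\le Cq^8\epsilon^2v_t(n)=C\epsilon\,v_t(n).
\end{align}
Let $\tilde M_T^{\rm rev}$ be $\tilde M_T$ evaluated on the time reversal of the stationary path on $[0,T]$. Reversal preserves the law of the path, fixes $A_T$ and changes the sign of $\Sigma_T$. Therefore $A_T=-(\tilde M_T+\tilde M_T^{\rm rev})/2$. By the Markov property,
\begin{align}
\Ex_nv_T(X_T)=\Ex_n\big[\|M_{2T}-M_T\|_q^2+V_{2T}-V_T\big]\le4v_{2T}(n).
\end{align}
The reversed path starts at $X_T$, so the Cauchy--Schwarz inequality gives
\begin{align}
\bigg(\Ex\frac{\|\tilde M_T^{\rm rev}\|_q}{\sqrt{v_{2T}(X_0)}}\bigg)^2
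\le\Ex\frac{\|\tilde M_T^{\rm rev}\|_q^2}{v_T(X_T)}\;\Ex\frac{v_T(X_T)}{v_{2T}(X_0)}\le C\epsilon .
\end{align}
The same bound holds for $\tilde M_T$, since $v_T\le v_{2T}$. If $\epsilon_0$ is small enough, then for all $T>0$
\begin{align}
\Ex\frac{\|A_T\|_q}{\sqrt{v_{2T}(X_0)}}\le C\sqrt\epsilon\le\frac1J .
\label{eq:drift}
\end{align}

\emph{Step 4: Comparison of two time scales.} Let $H(t)\in[0,\ln N]$ be the conditional entropy of $X_t$ given $X_0$ for the stationary walk. It is nondecreasing, by stationarity and the Markov property. We claim that for all $h>0$
\begin{align}
\phi(h)\le\phi(4Jh)+I(h)+12,\qquad I(h):=H(2Jh)-H(Jh).
\label{eq:scale}
\end{align}
Put $T=2Jh$, $Y=M_T/\sqrt{v_{2T}(X_0)}$ and $Y'=\Ex[Y\,|\,X_0,X_T]$. Then $\Ex\|Y'\|_q^2\le\Ex\|Y\|_q^2\le1$. Since $M_T+A_T$ depends only on $(X_0,X_T)$, Eq.~\eqref{eq:drift} implies $\Ex\|Y-Y'\|_q\le2/J$.

For $0\le j\le J$, condition on the path up to time $jh$. Let $Y_j$, $Y_j'$ and $S_j$ be the conditional expectations of $Y$, $Y'$ and $\|Y\|_q^2+\|Y'\|_q^2$, and let $\pi_j$ be the conditional law of $X_T$. For $j\ge1$, write $\Delta Y_j=Y_j-Y_{j-1}$, define $\Delta Y_j'$ likewise, and let $I_j=\sum_n\pi_j(n)\ln[\pi_j(n)/\pi_{j-1}(n)]$. Then $\Ex I_j=H(T-jh+h)-H(T-jh)$, so $\sum_j\Ex I_j=I(h)$.

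Fix $\lambda\ge1$ and let $\tau$ be the first index with $S_\tau>\lambda$, or $\infty$ if there is none. The maximal inequality gives $\mathbb P(\tau<\infty)\le2/\lambda$. For $1\le j<\tau$, we have $\Delta Y_j'=\sum_n[\pi_j(n)-\pi_{j-1}(n)]\,Y'(X_0,n)$, and thus
\begin{align}
\|\Delta Y_j'\|_q^2\le2(S_j+S_{j-1})\sum_n\Big(\sqrt{\pi_j(n)}-\sqrt{\pi_{j-1}(n)}\Big)^2\le4\lambda I_j .
\end{align}
Here we used the Cauchy--Schwarz inequality and the fact that relative entropy dominates the squared Hellinger distance. For $j<\tau$ we also have $\|\Delta Y_j-\Delta Y_j'\|_q\le4\sqrt\lambda$, while $\Ex\|\Delta Y_j-\Delta Y_j'\|_q\le4/J$. The single term $j=\tau$ contributes at most $4\,\Ex\max_j\|Y_j\|_q^2\le16$. Together,
\begin{align}
\sum_{j=1}^J\Ex\big[\|\Delta Y_j\|_q^2;\ j\le\tau\big]\le8\lambda I(h)+32\sqrt\lambda+16 .
\end{align}
The path up to time $(j-1)h$ determines whether $j\le\tau$. Given this path, the mean of $\|\Delta Y_j\|_q^2+(V_{jh}-V_{(j-1)h})/v_{2T}(X_0)$ is
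\begin{align}
\omega_j=v_h(X_{(j-1)h})/v_{2T}(X_0).
\end{align}
The terms involving $V$ have total mean at most one, so $\sum_j\Ex[\omega_j;\,j\le\tau]\le49\lambda(1+I(h))$. Now draw $j$ uniformly from $\{1,\dots,J\}$, independently of the walk. Markov's inequality gives
\begin{align}
\mathbb P\big(J\omega_j>\lambda^2(1+I(h))\big)\le\frac2\lambda+\frac{49}\lambda\qquad\text{for all }\lambda\ge1 .
\end{align}
Integrating this tail, $\Ex\ln(J\omega_j)\le\ln(1+I(h))+2+2\ln51$. By stationarity, the left-hand side equals $\phi(h)-\phi(4Jh)-\ln4$. This proves Eq.~\eqref{eq:scale}.

\emph{Step 5: Summation.} Let $r=\lfloor\log_2(4J)\rfloor$ and $h_{ik}=2^{-i}(4J)^kt_0$ for $0\le i<r$ and $k\ge0$. The intervals $[Jh_{ik},2Jh_{ik}]$ have disjoint interiors, so $\sum_kI(h_{ik})\le(\ln N)/r$ for some $i$. Starting from $h_{i0}$, at most $2+\ln(t_1/t_0)/\ln(4J)$ applications of Eq.~\eqref{eq:scale} lead beyond $t_1$. With Eq.~\eqref{eq:ends}, we obtain $Z\le C\Theta(m\Omega)^{C/\ln J}$. The lemma follows since $2/q\le C/\ln(1/\epsilon)$.
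\end{proof}

Edges with very different couplings interact only weakly. This allows us to remove the dependence on $\Omega$.

\begin{lem}[Arbitrary couplings]
\label{lem:general}
Let $\epsilon\le\epsilon_0$. For each edge $e$, let $\vec z^e$ be an $(\epsilon,\vec b)$-controlled field and $\vec y^e=\matr Q\vec z^e$. Then
\begin{align}
\sum_e|y_e^e|^2\le C\epsilon^{-2}m^{C/\ln(1/\epsilon)}\|\vec b\|^2 .
\end{align}
\end{lem}

\begin{proof}
A controlled field can be written as $\vec z=\matr D\vec y+\vec\eta$, where $|\eta_l|\le b_l$ and $\matr D$ is block diagonal with $d\times d$ blocks of norm at most $\epsilon$. Then $\vec y=\matr R\vec\eta$ with $\matr R=\sum_{k\ge0}(\matr Q\matr D)^k\matr Q$ and $\|\matr R\|\le2$. We first show that the blocks of $\matr R$ obey
\begin{align}
\|R_{ll'}\|\le5\min\{K_l/K_{l'},\,K_{l'}/K_l\}^{1/4}.
\label{eq:decay}
\end{align}
Take a unit source $\vec\eta$ supported on $l'$ and write $\matr R\vec\eta=\vec y=\matr K^{1/2}\matr E^\top\vec u$, with $u=0$ at one end of $l'$. Let $r_l$ be the larger value of $|u|$ at the two ends of $l$, and put $\vec\psi=\matr K^{1/2}\matr E^\top(|u|^2u)$. The identity
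\begin{align}
|u|^2u-|u'|^2u'=\tfrac12(|u|^2+|u'|^2)(u-u')+\tfrac12(|u|^2-|u'|^2)(u+u')
\end{align}
gives $\psi_l\cdot y_l\ge\frac12r_l^2|y_l|^2$ and $|\psi_l|\le3r_l^2|y_l|$. The field $\vec y-\matr D\vec y-\vec\eta$ is orthogonal to $\vec\psi$, and $\epsilon\le1/12$. Therefore
\begin{align}
\tfrac14\sum_lr_l^2|y_l|^2\le3r_{l'}^2|y_{l'}|=3|y_{l'}|^3/K_{l'}\le24/K_{l'} .
\end{align}
As $r_l^2\ge|y_l|^2/(4K_l)$, we get $|y_l|^4\le384K_l/K_{l'}$. The matrix $\matr R^\top$ has the same form with $\matr D^\top$ in place of $\matr D$, which completes the proof of Eq.~\eqref{eq:decay}.

Group the edges into classes $\EE_j=\{l:m^{4j}\le K_l<m^{4j+4}\}$, and let $\vec b^{(j)}$ be the restriction of $\vec b$ to $\EE_{j-1}\cup\EE_j\cup\EE_{j+1}$. For $e\in\EE_j$, set $\vec\eta^e$ to zero outside these three classes and recompute $\vec y^e$ and $\vec z^e$ with the same $\matr D^e$. By Eq.~\eqref{eq:decay}, this changes $y_e^e$ by at most $5\|\vec b\|/\sqrt m$. Since $\sum_j\|\vec b^{(j)}\|^2=3\|\vec b\|^2$, it suffices to prove the bound for each class separately, with $\vec b^{(j)}$ in place of $\vec b$. By rescaling, assume that $j=0$ and $\|\vec b^{(0)}\|=1$.

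Fix $e\in\EE_0$, drop the superscript and let $\vec x=\vec z-\vec y=\matr P\vec z$. Equation~\eqref{eq:decay} implies
\begin{align}
|x_l|,\ |y_l|\le11m^{5/2}\min\{K_l,1/K_l\}^{1/4}.
\end{align}
Call $l$ strong if $K_l>m^{16}$ and weak if $K_l<m^{-16}$. Let $K_l'$ be the point of $[m^{-16},m^{16}]$ nearest to $K_l$. We transfer both fields to the couplings $\matr K'$.

The cycle flow $\matr K^{1/2}\vec x$ is at most $11m^{13/2}$ on edges that are not strong. Keep it there, and restore the balance at the nodes using only a spanning forest of the strong edges. This is possible because the net inflow into each component of the strong subgraph vanishes, and it requires flows of at most $11m^{15/2}$. Write the new cycle flow as $\matr K'^{1/2}\vec x'$.

Similarly, the potential of $\vec y$ changes by at most $11m^{13/2}$ across edges that are not weak. On each component formed by these edges, including isolated nodes, shift it so that it vanishes at one node. The new potential $\vec u'$ changes by at most $11m^{15/2}$ across weak edges. Put $\vec y'=\matr K'^{1/2}\matr E^\top\vec u'$.

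On strong and weak edges we now have $|x_l'|,|y_l'|\le11/\sqrt m$. On all others, including $\EE_0$, we have $x_l'=x_l$ and $y_l'=y_l$. For the couplings $\matr K'$, the field $\vec z'=\vec x'+\vec y'$ thus satisfies $\matr Q'\vec z'=\vec y'$ and is $(\epsilon,\vec b')$-controlled with $b_l'=b_l^{(0)}+22/\sqrt m$. Neither $\matr K'$ nor $\vec b'$ depends on $e$, and $\|\vec b'\|\le23$. Lemma~\ref{lem:walk} with $\Omega=m^{32}$, applied to these fields padded with zero fields, finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
\emph{Small $a$.} Let $2\sqrt a\le\epsilon_0$. For $b_l>0$ and a fixed edge $e$, semidefinite duality gives
\begin{align}
\min_{\matr W_e}\sum_lw_{el}b_l^2
=\max\big\{\vec P_e^\top\matr\Gamma\vec P_e:\ \matr\Gamma\succeq0,\ \Gamma_{ll}\le a(\matr P\matr\Gamma\matr P)_{ll}+b_l^2\ \text{for all }l\big\},
\end{align}
where the minimum is subject to Eq.~\eqref{eq:lmi}. Indeed, a small multiple of $\eye$ is strictly feasible on the right, and $\operatorname{tr}\matr\Gamma\le\|\vec b\|^2/(1-a)$. A maximizer is the Gram matrix of a field $\vec z^e$. With $\vec x^e=\matr P\vec z^e$, the maximum is $|x_e^e|^2$ and $|z_l^e|\le\sqrt a\,|x_l^e|+b_l$. Since $|x_l^e|\le|z_l^e|+|y_l^e|$, the field is $(2\sqrt a,2\vec b)$-controlled and $|x_e^e|\le2|y_e^e|+2b_e$. By Lemma~\ref{lem:general}, for every positive $\vec b$ there are thus admissible weights with
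\begin{align}
\sum_lb_l^2\sum_ew_{el}\le B_0\|\vec b\|^2,\qquad B_0=Ca^{-1}m^{C/\ln(1/a)} .
\label{eq:dual}
\end{align}
The admissible weights form a convex set. If none had overlap below $2B_0$, separation would give a probability vector $(\pi_l)$ with $\sum_l\pi_l\sum_ew_{el}\ge2B_0$ for all of them. This contradicts Eq.~\eqref{eq:dual} for $b_l^2=\pi_l+1/(2m)$.

\emph{General $a$.} Fix an absolute constant $a_0\le\epsilon_0^2/4$ for which the exponent in $B_0$ is at most $1/2$. Let $w$ be admissible at level $a_0$ with $B(w)\le C\sqrt m$, and put $\hat w_{el}=w_{el}+\delta_{el}+1/m$. Equation~\eqref{eq:lmi} implies $a_0\matr P\hat{\matr W}_e\matr P\preceq\hat{\matr W}_e$. Thus $\matr P$ has norm at most $a_0^{-1/2}$ on the $\ell_2$ space with weight $\hat{\matr W}_e$, and norm one without weight. By Stein--Weiss interpolation~\cite{steinweiss}, its norm for the weight $\hat{\matr W}_e^\vartheta$ is at most $a_0^{-\vartheta/2}$ for $0\le\vartheta\le1$. Given $a_0<a<1$, choose $\vartheta$ with $a_0^\vartheta=\sqrt a$. As $\hat w_{ee}\ge1$,
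\begin{align}
\hat{\matr W}_e^\vartheta-a\matr P\hat{\matr W}_e^\vartheta\matr P\succeq(\sqrt a-a)\matr P\hat{\matr W}_e^\vartheta\matr P\succeq(\sqrt a-a)\vec P_e\vec P_e^\top .
\end{align}
Hence $\hat w_{el}^\vartheta/(\sqrt a-a)$ is admissible at level $a$. By H\"older's inequality, its overlap is at most $Cm^{1-\vartheta/2}/(\sqrt a-a)$. Since $a\le(1-s)^2$, we have $\vartheta\ge s/\ln(1/a_0)$, and this case occurs only for $1-s>\sqrt{a_0}$. In both cases the exponent of $m$ is therefore at most $\beta(s)$ if $C_0$ is large enough.

\emph{From edges to cycles.} Repeatedly delete nodes of degree one; $\matr P$ vanishes on the deleted edges. What remains is a single cycle or consists of at most $3(c-1)$ chains between nodes of degree at least three. Split the cycle, or each chain with more than three edges, into three consecutive groups. Replace each group $\bar l$ by one edge with $1/\bar K_{\bar l}=\sum_{l\in\bar l}1/K_l$, and treat every other edge as a group by itself. The reduced graph is simple and has at most $9c$ edges.

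Its projector satisfies $\matr P=\matr S\bar{\matr P}\matr S^\top$, where the isometry $\matr S$ has the nonzero entries $S_{l\bar l}=\pm(\bar K_{\bar l}/K_l)^{1/2}$ for $l\in\bar l$. Given admissible weights $\bar w$ for the reduced graph, put $w_{el}=S_{e\bar e}^2\bar w_{\bar e\bar l}$, and $w_{el}=0$ if $e$ or $l$ was deleted. Then $\matr S^\top\matr W_e\matr S=S_{e\bar e}^2\bar{\matr W}_{\bar e}$ and $\matr W_e\succeq S_{e\bar e}^2\matr S\bar{\matr W}_{\bar e}\matr S^\top$, so $w$ is admissible. Its overlap equals that of $\bar w$, because $\sum_{e\in\bar e}S_{e\bar e}^2=1$.
\end{proof}

It is instructive to compare this with what localization for fixed resistances provides directly. Let $\Lambda$ be the spectral norm of the matrix $(|P_{el}|)$, which is $O(\ln^2N)$~\cite{srs}. In the duality step, $\hat x_l=\max_e|x_l^e|$ satisfies $\|\hat{\vec x}\|^2\le\Lambda^2(a\|\hat{\vec x}\|^2+\|\vec b\|^2)$. This gives overlap at most $4\Lambda^2$ if $a\Lambda^2\le1/2$. Once $a\Lambda^2\ge1$ the argument gives nothing, so it cannot treat a fixed phase limit on all networks.

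\section{Sufficient and necessary conditions for phase cohesiveness}

Theorem~\ref{thm:main} places $f_e^*$ within $\rho_e$ of $f_e^\circ-(1+s)\kappa_e$. Comparison with Eq.~\eqref{eq:box} gives two tests. In both, $\vec f^\circ$ is any feasible flow, for instance $\vec f^{\rm DC}$, and we use the linear continuation with $s=\cos\gamma$. If $|f_e^\circ|<K_e$ on all edges, the periodic continuation with $s$ from Lemma~\ref{lem:slope} may be used instead.

\begin{cor}[Sufficient condition]
If $|f_e^\circ-(1+s)\kappa_e|+\rho_e\le K_e\sin\gamma$ on all edges, then Eq.~\eqref{eq:model} has a phase-cohesive solution with zero winding.
\end{cor}

\begin{cor}[Necessary condition]
If Eq.~\eqref{eq:model} has a phase-cohesive solution with zero winding, then $|f_e^\circ-(1+s)\kappa_e|-\rho_e\le K_e\sin\gamma$ on all edges.
\end{cor}

Every instance accepted by the sufficient condition of Ref.~\cite{bacic} is accepted here. That condition implies $|f_e^\circ|\le K_e\sin\gamma$, because $|\kappa_e|\le\chi_e$. Both continuations then give the same residual, and the intervals are nested. Likewise, the periodic version rejects every instance with $|f_e^\circ|<K_e$ that is rejected there.

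\section{Tightness on hierarchical networks}

Once the network and $s$ are fixed, the intervals~\eqref{eq:old} and~\eqref{eq:new} depend on the instance only through $\vec\kappa$. We now show that every bound of this kind loses a power of $c$ on some networks.

\begin{thm}[Lower bound]
\label{thm:lower}
Let $s=\cos\gamma$ and $\lambda_s=8/(4+s+\sqrt{s^2+8s})\in(1,2)$. For every $k\ge1$ there are a network with unit couplings and $c\le4^k$, and a residual $\vec\kappa\ne\vec0$, with the following property. Consider all pairs $(\vec p,\vec f^\circ)$ with this residual for which $|f_e^\circ|,|f_e^*|\le\sin\gamma$ on all edges. If intervals of radii $\rho_e$ contain $\xi_e$ for all these pairs, then
\begin{align}
\|\vec\rho\|_K\ge\tfrac12(s\lambda_s^k-1)\|\vec\kappa\|_K .
\end{align}
\end{thm}

\begin{proof}
We may assume $s\lambda_s^k>1$. Let $\mathcal D_0$ be a single link, and let $\mathcal D_j$ consist of two parallel branches, each made of two copies of $\mathcal D_{j-1}$ in series. Join the terminals of $\mathcal D_k$ by a return link, and realize every link as two edges in series. Then $c=(4^k+2)/3$. Let $\vec r$ be the cycle flow equal to $1$ on the return link and $2^{-k}$ elsewhere, with all edges oriented along it. We have $\|\vec r\|=2$.

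Choose an angle $0\le\alpha<\gamma$ for each link, and set $f_l^\circ=\sin(\pm\alpha+tr_l)$ on its two edges, with opposite signs. Let $\vec p=\matr E\vec f^\circ$. The pattern $\pm\alpha$ is a gradient, so $\vec\kappa=t\vec r/2$ and $\|\vec\kappa\|_K=t$ for small $t>0$, regardless of the angles. By Eq.~\eqref{eq:equiv}, $\vec\xi=O(t)$, and both flows respect the limit for small $t$. By Eq.~\eqref{eq:slope}, $\vec\xi/t$ converges as $t\to0$ to the current in a circuit with link resistances $2/\cos\alpha$ and a voltage source of strength $4$ in the return link. If all angles vanish, the current is $2^{-k}$ on each link of $\mathcal D_k$.

Now fix a target link and consider the nested copies $\mathcal D_0\subset\dots\subset\mathcal D_k$ that contain it. In each $\mathcal D_j$, let $\alpha\to\gamma$ on the branch without the target, and put $\alpha=0$ on all remaining links. In units of $2/s$, the resistances of these copies obey
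\begin{align}
R_0=s,\qquad R_j=\frac{2(R_{j-1}+s)}{R_{j-1}+s+2}.
\end{align}
They stay below the fixed point $R_*=(\sqrt{s^2+8s}-s)/2$. At each level, the branch containing the target therefore receives a fraction of at least $2/(R_*+s+2)=\lambda_s/2$ of the current. The total current is at least $4/(2+2/s)\ge s$, so the target carries at least $s\lambda_s^k2^{-k}$.

Each of the $2\cdot4^k$ edges of $\mathcal D_k$ thus needs a radius of at least $\frac t2\,2^{-k}(s\lambda_s^k-1-o(1))$. Only finitely many instances are involved, so a common $t$ can be used. Summing the squares gives $\|\vec\rho\|_K\ge t\,(s\lambda_s^k-1-o(1))/\sqrt2$, which implies the claim.
\end{proof}

Consequently, $\beta(s)$ in Theorem~\ref{thm:main} cannot be replaced by any number below $\log_2\lambda_s$. This lower bound is positive for every $\gamma>0$, is of order $\gamma^2$ for small $\gamma$, and tends to one as $\gamma\to\pi/2$.

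\section{Conclusion}

We have shown that the factor $\sqrt c$ in the edge-wise error bounds of Ref.~\cite{bacic} can be reduced to $C_\gamma c^{\beta/2}$ on every network, for zero-winding states with a fixed phase limit $\gamma<\pi/2$. The best exponent attainable from the residual lies strictly between zero and one. It tends to zero as $\gamma\to0$ and to one as $\gamma\to\pi/2$, so the earlier scaling is recovered only at the limit of phase cohesiveness.

The gain in the exponent refers to the norm of the vector of radii. On a prescribed single edge, we guarantee only the factor $1-s$. Our constants are large and have not been optimized. They do not enter the intervals computed from the semidefinite program, whose performance on benchmark grids remains to be tested. The exact rate at which the optimal exponent vanishes, between the orders $\gamma^2$ and $1/\ln(1/\gamma)$, is also left open.

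\end{document}
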